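\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}{\noindent{\textbf{Proof:}}}{$\blacksquare$\vskip\belowdisplayskip}

\title{A Short Proof of Rapid Mixing on Graphs that are Sparse on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mossel and Sly proved that Gibbs sampling for the ferromagnetic Ising model on the random graph $G(n,d/n)$ mixes in polynomial time when $\tanh\beta<1/(e^2d)$, even though the degrees are unbounded. They also proved a version for locally tree-like graphs in which short paths have small total degree. Their proof, like its later sharpening, combines estimates on the geometry of balls, on the dynamics inside a ball, and on the decay of correlations.

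We give a short proof of both theorems that needs none of these estimates. One induction on the number of vertices, followed by Doob's maximal inequality, bounds the conductance on any graph in terms of an explicit sum over self-avoiding paths. For $G(n,d/n)$ it remains only to take the expectation of this sum.

At no extra cost, the argument covers the whole range $d\tanh\beta<1$, allows interactions of both signs, and removes the assumption that the graph is tree-like.
\end{abstract}

\section{Introduction}

The classical sufficient conditions for rapid mixing of a Gibbs sampler compare the strength of the interactions with the largest degree of the graph. At a fixed temperature they say nothing about the Erd\H{o}s-R\'enyi graph $G(n,d/n)$, whose largest degree grows with $n$. Mossel and Sly~\cite{MS09} showed that for the Ising model the rare vertices of large degree cost only a polynomial factor. Their main result has two forms, one for $G(n,d/n)$ and one for deterministic graphs that are sparse on average.

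In this paper we prove both forms by showing directly that the distribution has no bottleneck. The only outside results we use are Doob's maximal inequality and the standard bound on mixing time in terms of conductance.

The rest of the introduction fixes notation, states the theorems, and describes earlier work and the idea of the proof. The complete argument is in Section~\ref{sec:proofs}.

\subsection{The Ising Model}

Throughout, $\beta>0$ is a fixed upper bound on the interactions and $\theta=\tanh\beta$. Graphs are finite and simple, and logarithms are natural.

\begin{definition}
An {\em Ising model} on $G=(V,E)$ is a distribution on $\{\pm\}^V$ of the form
\[
P(\sigma)=\frac1Z\exp\Big(\sum_{\{u,v\}\in E}\beta_{u,v}\sigma(u)\sigma(v)+\sum_{v\in V}h_v\sigma(v)\Big),
\]
with interactions $|\beta_{u,v}|\le\beta$ and external fields $h_v\in\mathbb{R}$.
\end{definition}

This includes the homogeneous and inhomogeneous models of~\cite{MS09}, where $\beta_{u,v}\ge0$. The class is closed under conditioning. Given $\sigma(v)=\pm$, the other spins form an Ising model on $G-v$ in which the field at each neighbor $u$ of $v$ is $h_u\pm\beta_{u,v}$.

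\subsection{Gibbs Sampling}

A step of the {\em Gibbs sampler}, or Glauber dynamics, picks one of the $n$ vertices uniformly and resamples its spin from $P$ given all the others. Call two configurations {\em adjacent} if they differ at exactly one vertex. The stationary flow $Q(\sigma,\sigma')=P(\sigma)P(\sigma\to\sigma')$ between adjacent configurations is
\begin{equation}\label{eq:flow}
Q(\sigma,\sigma')=\frac1n\cdot\frac{P(\sigma)P(\sigma')}{P(\sigma)+P(\sigma')}\ge\frac{\min\{P(\sigma),P(\sigma')\}}{2n}.
\end{equation}
The chain is irreducible and reversible. Its eigenvalues are nonnegative, because its transition operator is an average of orthogonal projections in $L^2(P)$.

The {\em relaxation time} $\tau$ is the inverse of the spectral gap. The {\em mixing time} $\tau_{mix}$ is the first time at which the total variation distance to $P$ is at most $1/(2e)$ from every initial state. The {\em conductance} is
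\[
\Phi=\min_{A:\,0<P(A)\le1/2}\frac{Q(A,A^c)}{P(A)},\qquad\text{where } Q(A,A^c)=\sum_{\sigma\in A,\ \sigma'\notin A}Q(\sigma,\sigma').
\]
We use the following standard bounds~\cite{LS88,SJ89}; see also~\cite[Chapters 12 and 13]{LP17}.

\begin{proposition}\label{prop:cheeger}
A finite irreducible reversible chain with stationary distribution $P$ and nonnegative eigenvalues satisfies
\[
\tau\le\frac{2}{\Phi^2},\qquad \tau_{mix}\le\Big\lceil\tau\log\frac{2e}{\min_\sigma P(\sigma)}\Big\rceil.
\]
\end{proposition}

\subsection{Random Graphs and Sparse Graphs}

In $G(n,d/n)$ each pair of the $n$ vertices is an edge with probability $d/n$, independently. An event holds {\em with high probability} if its probability tends to $1$ as $n\to\infty$ with $d$ fixed.

A {\em path} of length $|\Gamma|=\ell\ge0$ from $v$ is a sequence $\Gamma=(v_0,\ldots,v_\ell)$ of distinct vertices in which $v_0=v$ and consecutive vertices are neighbors. As in~\cite{MS09}, the {\em maximal path density} $m(v,l)$ is the largest sum of degrees along a path from $v$ of length at most $l$, with degrees taken in the subgraph induced by the ball of radius $l$ around $v$.

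Our proof sees the graph only through the following quantity.

\begin{definition}
Let $D_G(\Gamma)$ be the number of edges of $G$ with at least one endpoint on $\Gamma$. Given a parameter $0<s<1$, the {\em path sums} of $G$ are
\[
W_G(v)=\sum_{\Gamma\text{ from }v}\theta^{(1-s)|\Gamma|}\,e^{4\beta sD_G(\Gamma)},\qquad W(G)=\sum_{v\in V}W_G(v).
\]
\end{definition}

Deleting other vertices can only decrease $W_G(v)$. Suppose that $v$ has neighbors $u_1,\ldots,u_k$. A path $\Gamma$ of positive length from $v$ consists of $v$ followed by a path $\Gamma'$ in $G-v$ from some $u_j$, and $D_G(\Gamma)=k+D_{G-v}(\Gamma')$. Hence
\begin{equation}\label{eq:recursion}
W_G(v)=e^{4\beta sk}\Big(1+\theta^{1-s}\sum_{j=1}^kW_{G-v}(u_j)\Big).
\end{equation}

\subsection{Our Results}

\begin{theorem}\label{thm:random}
Let $d>0$ and suppose that
\[
d\tanh\beta<1.
\]
There is a constant $C=C(d,\beta)$ such that, with high probability over $G(n,d/n)$, every Ising model on this graph with $\max_v|h_v|\le100\beta n$ has $\tau_{mix}=O(n^C)$. For $d\ge1$, a single exponent $C=C(d)$ serves for all $\beta$ with $\tanh\beta<1/(e^2d)$.
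\end{theorem}

The last sentence contains the random graph theorem of~\cite{MS09}, where $d\ge1$ is a standing assumption.

\begin{theorem}\label{thm:sparse}
Let $a,c>0$ and suppose that
\[
(c-a)\tanh\beta<a.
\]
There is a constant $C=C(a,c,\beta)$ with the following property. If $G$ has $n$ vertices and $m(v,a\log n)\le c\log n$ for all $v$, then every Ising model on $G$ with $\max_v|h_v|\le100\beta n$ has $\tau_{mix}=O(n^C)$.
\end{theorem}

This contains the general theorem of~\cite{MS09}. That theorem makes the stronger assumption $\tanh\beta<a/(e^{1/a}(c-a))$, and also requires each ball of radius $a\log n$ to be a tree with $O(\log n)$ extra edges.

Both results come from one inequality, which holds on every graph and at every temperature.

\begin{theorem}\label{thm:general}
For every Ising model on a graph $G$ with $n$ vertices, and every $0<s<1$,
\[
\tau\le 8n^2\,\big(4W(G)\big)^{2/s}.
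\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:general} places no restriction on the fields. The condition $|h_v|\le100\beta n$ is the one in~\cite{MS09}, and is used only to bound $\min_\sigma P(\sigma)$.
\end{remark}

\subsection{Related Work and Open Problems}

The proof in~\cite{MS09} bounds the relaxation time on trees by block dynamics, transfers the bound to balls with few cycles, and controls the balls of $G(n,d/n)$ through branching processes. It obtains decay of correlations from Weitz's tree~\cite{Weitz06} and a lemma of~\cite{BKMP05} on external fields, and joins these pieces with the monotone coupling. That paper also analyzes a sampling algorithm of Weitz, which we do not consider.

Mossel and Sly~\cite{MS13} later proved the sharp bound $n^{1+\Theta(1/\log\log n)}$ for ferromagnetic models with arbitrary fields whenever $d\tanh\beta<1$. So for ferromagnets the range in Theorem~\ref{thm:random} is due to them, and their exponent is better than ours. Their passage from local to global mixing is short. It relies on the censoring inequality of Peres and Winkler, and takes as input separate estimates on the volume of balls, on mixing inside balls and on spatial mixing. The last of these again uses~\cite{Weitz06,BKMP05}.

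Subsequent work on $G(n,d/n)$ treats antiferromagnets~\cite{BGGS22,Schiller26}, spin glasses~\cite{LMRW24} and the critical ferromagnet~\cite{PS25}, in part at temperatures that we do not reach. These arguments separate the exceptional parts of the graph from the bulk and use spectral independence, stochastic localization or Bochner inequalities. The Bochner method gives a short proof of rapid mixing for the hard-core model on random regular graphs~\cite{GJMPPS26}, but its extension to $G(n,d/n)$ in~\cite{Schiller26} goes through a block decomposition.

Several of our ingredients have appeared before. Revealing the spins one at a time is the martingale method of Lu and Yau~\cite{LY93}. Changing a boundary condition one edge at a time and then recursing is the idea behind the coupling of Goldberg, Martin and Paterson~\cite{GMP05} and behind Weitz's tree. Our recursion has the same shape as the couplings in~\cite{CF24,CCYZ24}. A sum over paths like $W_G(v)$, without the factor involving $D_G$, is the branching value of~\cite{BGGS22}.

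The closest method is that of Chazottes, Redig and V\"ollering~\cite{CRV10}, who bound martingale increments on $\mathbb{Z}^d$ by a coupling and a change of measure. The transport flows of~\cite{CFJMYZ25} are in a similar spirit. In~\cite{CRV10} a Poincar\'e inequality follows when the disagreement cluster has an exponential moment large enough to pay for the change of measure. When the cluster is merely subcritical, a truncation gives a weak Poincar\'e inequality. What we add is a pointwise bound on the increments by a small power of the conditional probability of the boundary of a set. The small power makes the change of measure cheap, and the maximal inequality still yields a linear isoperimetric inequality.

We do not know whether an equally short argument gives the exponent $1+o(1)$ of~\cite{MS13}. It would also be interesting to adapt the proof to colorings, where the ratios of probabilities that we use are unbounded.

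\subsection{Proof Technique}

Let $A$ be a set of configurations, and let $B$ contain an endpoint of every transition out of $A$. We must show that $P(B)$ is not much smaller than $P(A)$.
\begin{itemize}
\item We first bound the effect of one spin on the probability of $A$ by the probability of $B$. Reversing the spin at $v$ has a direct effect, which is felt only on $B$. It also shifts the field at each neighbor. A shift moves the marginal of that neighbor by at most $\theta$, and leaves a problem of the same kind on $G-v$.
\item Each shift may inflate the probability of $B$ by $e^{4\beta}$. Since a probability $x$ satisfies $x\le x^s$, we can run the induction with $s$-th powers and pay only $e^{4\beta s}$. This leads to the recursion~\eqref{eq:recursion}.
\item We then reveal the spins in order. On $A$, the conditional probability of $A$ climbs to $1$, so at some time the conditional probability of $B$ must be large. Doob's inequality bounds the chance of this by a multiple of $P(B)$.
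\item Finally, as $s\to0$ the weight of a path of length $\ell$ tends to $\theta^\ell$. In $G(n,d/n)$ the expected number of such paths from a vertex is at most $d^\ell$, which explains the condition $d\theta<1$.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{The Effect of One Spin}

\begin{definition}
Let $A,B\subseteq\{\pm\}^V$. We say that $B$ {\em guards} $A$ if, whenever $\sigma\in A$ and $\sigma'\notin A$ are adjacent, at least one of them lies in $B$.
\end{definition}

Fix the spins on some of the vertices. The corresponding {\em section} of a set consists of the configurations of the remaining vertices that complete these spins to an element of the set. If $B$ guards $A$, then each section of $B$ guards the corresponding section of $A$.

\begin{lemma}\label{lem:spin}
Let $P$ be an Ising model on $G$ and let $v$ be a vertex. Write $P^\pm=P(\,\cdot\mid\sigma(v)=\pm)$ and $P_p=pP^++(1-p)P^-$. If $B$ guards $A$, then for all $p,q\in[0,1]$,
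\[
|P_p(A)-P_q(A)|\le 2W_G(v)\,|p-q|^{1-s}\max\{P_p(B),P_q(B)\}^s.
\]
\end{lemma}

\begin{proof}
We use induction on the number of vertices. Put $\eps=\max\{P^+(B),P^-(B)\}$. It is enough to prove that
\begin{equation}\label{eq:goal}
|P^+(A)-P^-(A)|\le2W_G(v)\,\eps^s.
\end{equation}
Indeed, suppose $p>q$. Then $(p-q)P^+\le P_p$ and $(p-q)P^-\le P_q$, so $(p-q)\eps\le\max\{P_p(B),P_q(B)\}$. Since $P_p-P_q=(p-q)(P^+-P^-)$, multiplying~\eqref{eq:goal} by $p-q$ gives the lemma.

Let $u_1,\ldots,u_k$ be the neighbors of $v$. For $0\le j\le k$, let $R_j$ be the Ising model on $G-v$ whose field at $u_i$ is $h_{u_i}+\beta_{u_i,v}$ for $i\le j$ and $h_{u_i}-\beta_{u_i,v}$ for $i>j$, with all other parameters as in $P$. Thus $R_0$ and $R_k$ are the laws of the spins of $G-v$ under $P^-$ and $P^+$ respectively. Writing $A^\pm$ and $B^\pm$ for the sections at $\sigma(v)=\pm$, we have
\begin{equation}\label{eq:telescope}
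P^+(A)-P^-(A)=\big[R_0(A^+)-R_0(A^-)\big]+\sum_{j=1}^k\big[R_j(A^+)-R_{j-1}(A^+)\big].
\end{equation}
Passing from $R_{j-1}$ to $R_j$ changes each unnormalized weight by a factor between $e^{-2\beta}$ and $e^{2\beta}$, and so each probability by a factor between $e^{-4\beta}$ and $e^{4\beta}$. As $R_k(B^+)=P^+(B)$ and $R_0(B^-)=P^-(B)$, the probabilities $R_0(B^-)$ and $R_0(B^+),\ldots,R_k(B^+)$ are all at most
\[
\eta=e^{4\beta k}\eps.
\]

Because $B$ guards $A$, the symmetric difference of $A^+$ and $A^-$ lies in $B^+\cup B^-$. Using $x\le x^s$ for $x\in[0,1]$, we bound the first term of~\eqref{eq:telescope} by
\[
|R_0(A^+)-R_0(A^-)|\le R_0(B^+)+R_0(B^-)\le2\eta^s.
\]
If $k=0$ this already proves~\eqref{eq:goal}, which covers the base case.

For the other terms, note that $R_{j-1}$ and $R_j$ differ only in the field at $u_j$. They are therefore mixtures of the same two distributions $R_j(\,\cdot\mid\sigma(u_j)=\pm)$. With $J=|\beta_{u_j,v}|$, the probabilities that they give to $\sigma(u_j)=+$ are $\frac12(1+\tanh(x\pm J))$ for some real $x$. These differ by
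\[
\frac{\sinh2J}{\cosh2x+\cosh2J}\le\frac{\sinh2J}{1+\cosh2J}=\tanh J\le\theta.
\]
Since $B^+$ guards $A^+$, the induction hypothesis for the model $R_j$ and the vertex $u_j$ gives
\[
|R_j(A^+)-R_{j-1}(A^+)|\le2W_{G-v}(u_j)\,\theta^{1-s}\eta^s.
\]
Adding the bounds and applying~\eqref{eq:recursion},
\[
|P^+(A)-P^-(A)|\le2\eta^s\Big(1+\theta^{1-s}\sum_{j=1}^kW_{G-v}(u_j)\Big)=2W_G(v)\,\eps^s,
\]
which is~\eqref{eq:goal}.
\end{proof}

\subsection{Conductance on General Graphs}

\begin{proof}(Theorem~\ref{thm:general})
Let $0<P(A)\le1/2$. From each adjacent pair $\sigma\in A$, $\sigma'\notin A$ select the less likely configuration, breaking ties arbitrarily, and let $B$ be the set of selected configurations. Then $B$ guards $A$, and by~\eqref{eq:flow},
\begin{equation}\label{eq:boundary}
Q(A,A^c)\ge\frac{P(B)}{2n}.
\end{equation}

Order the vertices as $v_1,\ldots,v_n$, draw $\sigma$ from $P$, and for $0\le i\le n$ define the martingales
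\[
X_i=P\big(A\mid\sigma(v_1),\ldots,\sigma(v_i)\big),\qquad Y_i=P\big(B\mid\sigma(v_1),\ldots,\sigma(v_i)\big).
\]
Given the first $i-1$ spins, the rest form an Ising model on $G-\{v_1,\ldots,v_{i-1}\}$, whose path sum at $v_i$ is at most $W_G(v_i)$. Apply Lemma~\ref{lem:spin} to this model, the vertex $v_i$, and the sections of $A$ and $B$. Take $q$ to be the conditional probability that $\sigma(v_i)=+$, and $p\in\{0,1\}$ to be the indicator of that event. We obtain
\[
|X_i-X_{i-1}|\le2W_G(v_i)\max\{Y_i,Y_{i-1}\}^s.
\]
If $\sigma\in A$, then $X_n-X_0=1-P(A)\ge1/2$, and summing over $i$ shows that $\max_iY_i\ge(4W(G))^{-1/s}$. Doob's inequality for the nonnegative martingale $Y$ states that $P(\max_iY_i\ge y)\le Y_0/y$ for all $y>0$. Since $Y_0=P(B)$, it follows that
\[
P(A)\le(4W(G))^{1/s}\,P(B).
\]
With~\eqref{eq:boundary} this gives $1/\Phi\le2n(4W(G))^{1/s}$, and Proposition~\ref{prop:cheeger} finishes the proof.
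\end{proof}

\subsection{Path Sums in Sparse Graphs}

\begin{lemma}\label{lem:random}
If $d\theta<1$, there is $s=s(d,\beta)\in(0,1)$ for which $G=G(n,d/n)$ satisfies $\mathbb{E}\,W(G)=O(n)$.
\end{lemma}

\begin{proof}
Write $\lambda=e^{4\beta s}$. There are at most $n^{\ell+1}$ sequences $\Gamma$ of $\ell+1$ distinct vertices, and each is a path with probability $(d/n)^\ell$. Given that $\Gamma$ is a path, $D_G(\Gamma)-\ell$ is binomial with at most $(\ell+1)n$ trials and success probability $d/n$. The conditional mean of $\lambda^{D_G(\Gamma)}$ is therefore at most $\lambda^\ell e^{d(\lambda-1)(\ell+1)}$, and
\[
\mathbb{E}\,W(G)\le n\,e^{d(\lambda-1)}\sum_{\ell\ge0}\big(d\,\theta^{1-s}\lambda\,e^{d(\lambda-1)}\big)^\ell.
\]
The ratio of this geometric series tends to $d\theta<1$ as $s\to0$, so the series converges for small $s$.
\end{proof}

The next lemma is needed only for Theorem~\ref{thm:sparse}.

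\begin{lemma}\label{lem:sparse}
Under the hypotheses of Theorem~\ref{thm:sparse} there are $s\in(0,1)$ and $K<\infty$, depending only on $a,c,\beta$, such that $W(G)=O(n^K)$.
\end{lemma}

\begin{proof}
Choose $r>\max\{0,c/a-1\}$ with $r\theta<1$, and let $L=\lfloor a\log n\rfloor$. We may assume that $n$ is large enough that $L\ge1$ and $c\log n\le(r+1)L$.

If a path from $u$ has at most $L$ vertices, then all their neighbors lie within distance $L$ of $u$. So their degrees in $G$ sum to at most $m(u,a\log n)\le c\log n$. Any path $\Gamma$ of length $\ell$ can be cut into at most $\ell/L+1$ such pieces, and hence has degree sum at most $(r+1)\ell+c\log n$. This sum counts each of the $\ell$ edges of $\Gamma$ twice, so
\begin{equation}\label{eq:density}
D_G(\Gamma)\le r\ell+c\log n.
\end{equation}

To count paths, observe that for every graph $G$ and vertex $v$,
\[
\sum_{\Gamma\text{ from }v,\ |\Gamma|=\ell}e^{-D_G(\Gamma)/r}\le(r/e)^\ell.
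\]
This is clear for $\ell=0$. It follows for all $\ell$ by induction, on removing the first vertex as in~\eqref{eq:recursion} and using $ke^{-k/r}\le r/e$. Together with~\eqref{eq:density}, it shows that there are at most $r^\ell n^{c/r}$ paths of length $\ell$ from $v$. Using~\eqref{eq:density} once more,
\[
W(G)\le n^{1+c/r+4\beta sc}\sum_{\ell\ge0}\big(r\,\theta^{1-s}e^{4\beta sr}\big)^\ell.
\]
The ratio tends to $r\theta<1$ as $s\to0$, so again the series converges for small $s$.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}(Theorems~\ref{thm:random} and~\ref{thm:sparse})
The bound on the fields gives
\[
\log\frac1{\min_\sigma P(\sigma)}\le n\log2+2\Big(\beta|E|+\sum_v|h_v|\Big)\le n\log2+201\beta n^2.
\]
By Theorem~\ref{thm:general} and Proposition~\ref{prop:cheeger}, all such models on $G$ satisfy
\[
\tau_{mix}=O\big(n^4\,W(G)^{2/s}\big),
\]
with an implied constant that depends only on $\beta$ and $s$. Theorem~\ref{thm:sparse} now follows from Lemma~\ref{lem:sparse}.

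For $G(n,d/n)$, Lemma~\ref{lem:random} and Markov's inequality give $W(G)\le n^2$ with probability $1-O(1/n)$. This proves the first assertion of Theorem~\ref{thm:random} with $C=4+4/s$. For the second, define $\beta_0$ by $\tanh\beta_0=1/(e^2d)$. A model that satisfies the bounds on interactions and fields for some $\beta<\beta_0$ also satisfies them for $\beta_0$, so we may take $C(d)=C(d,\beta_0)$.
\end{proof}

\end{document}
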